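# Unique Equivariance Through Hidden Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer with shared parameters from $n$ variables to $n$ variables can be uniquely equivariant to a permutation group $G$ only if $G$ is 2-closed. We ask how many auxiliary variables remove this restriction when they may have symmetries of their own. We show that quasi-polynomially many suffice whenever $G$ is defined by linear equations over arbitrary fields and has no large alternating composition factor. This includes every solvable automorphism group of a linear code. The dependence on the alternating factors is optimal up to logarithmic factors in the exponent. For every solvable group, linearly defined or not, $\exp(O(\sqrt n\log^6 n))$ variables suffice. Without auxiliary symmetries, some groups in both classes need $\exp(\Omega(n))$.

---

Tying parameters along the orbits of a group makes a layer equivariant, but often to a larger group than intended. Ravanbakhsh et al. (2017) call a layer *uniquely* equivariant when this does not happen. They show that designing such a layer amounts to finding a colored graph with a prescribed automorphism group. On the given variables alone, this is possible only for 2-closed groups, which excludes even a parity constraint on a set of reflections. This leads to our question: **Which symmetries can parameter-sharing encode exactly with a moderate number of additional nodes?**

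Every permutation group is induced by the automorphism group of some larger graph (Bouwer, 1969; Babai, 1970). These graphs grow with the order of the group, which can be exponential in $n$ even for solvable groups. Liebeck (1983) proves an exponential lower bound when the full automorphism group must be alternating. Jaffke et al. (2020) study the version considered here, where only the action on the original nodes is prescribed, and obtain lower bounds for restricted classes of graphs. Small constructions are known for parity constraints (Cai et al., 1992) and for constraints over certain fixed finite algebras (Bulín & Kompatscher, 2023); in both, the orbits have bounded size. In deep learning, unintended symmetry limits universality (Maron et al., 2019), and Hume et al. (2026) compute it for several architectures.

Our results allow orbits of any size, where the difficulty is that the verification must itself be symmetric. A single parity check is easy to wire, but $G$ may move it to exponentially many others. We know of no earlier subexponential bound for linearly defined solvable groups.

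The construction extends the condition that an equivariance commutes with every shared weight matrix. Over the reals, this condition places a permutation in the linear span of $G$. Over a finite field it does not, but it can be *iterated*, and the iteration eventually converges quadratically. Each round can be enforced by a new level of hidden nodes.

Section 1 defines the problem, Section 2 states the results, and Section 3 gives the design. The Appendix contains the proofs and the published facts that they use.

## 1. Group Action and Hidden Nodes

Let $G\le S_n$ act on the right on $[n]=\{1,\dots,n\}$, with $n\ge2$. Logarithms are in base 2.

**Definition 1.1.** A *structure* $\Omega$ is a coloring of the ordered pairs of a finite set of nodes, in which the colors of loops are used only on loops. It *realizes* $G$ if its nodes include $[n]$, the group $\mathrm{Aut}(\Omega)$ preserves $[n]$, and its restriction to $[n]$ is exactly $G$. The other nodes are *hidden*. A nontrivial automorphism fixing $[n]$ pointwise is a *hidden symmetry*. We write $\mathrm{size}(G)$ for the least number of nodes in a structure realizing $G$.

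Give each color a different weight, let $\mathbf W$ be the resulting matrix, and let $\sigma$ be strictly monotonic. The layer $\sigma(\mathbf W\mathbf x)$ is uniquely $\mathrm{Aut}(\Omega)$-equivariant (Ravanbakhsh et al., 2017). Thus a permutation of $[n]$ extends to an equivariance iff it belongs to $G$. Hidden nodes are variables of this layer, such as latent states. The guarantee concerns the joint layer, and need not survive fixing them to a constant.

> **Example 1.1 (Even Flips).** Split the variables into $m\ge3$ pairs, and let $G$ swap the members of an even number of pairs. Every invariant coloring of $[n]$ also admits a single swap. Adding a hidden pair for each partial sum, with four nodes to check each addition, gives $\mathrm{size}(G)=O(n)$.

**Observation 1.1.** *If $K\le G$, then $\mathrm{size}(G)\le n+[G:K]\,\mathrm{size}(K)$.*

## 2. Symmetry Groups of a System of Equations

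Write $\mathbf P_\pi$ for the matrix of a permutation $\pi$. The equivariance condition $\mathbf P_\pi\mathbf W=\mathbf W\mathbf P_\pi$ is a linear system in $\mathbf P_\pi$. We consider all groups defined by linear systems.

**Definition 2.1.** A group $G\le S_n$ is *linearly defined* if it consists of all $\pi$ for which $\mathbf P_\pi$ satisfies a given set of linear equations. Each equation may be over a different field. For any $G$, define the group

$$G^{[D]}=\{\pi:\ \mathbf P_\pi^{\otimes D}\in \mathrm{span}_{\mathbb F_p}\{\mathbf P_g^{\otimes D}:g\in G\}\text{ for every prime }p\le n\}.$$

Its members satisfy every polynomial congruence of degree at most $D$, modulo a prime $p\le n$, that holds on $G$.

**Observation 2.1.** *$G$ is linearly defined iff $G=G^{[1]}$.*

All 2-closed groups are linearly defined. So is the group of permutations preserving a linear code, and so is any intersection of such groups.

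> **Example 2.1 (Balanced Shifts).** Let $p>a$ be prime. The group $B_{a,p}$ acts on an $a\times p$ image by permuting rows and shifting each row circularly, with the shifts summing to zero modulo $p$. Inside the 2-closed group $\mathbb Z_p\wr S_a$, it is the stabilizer of the code of functions $(i,c)\mapsto\lambda c+\mu_i$ with $\sum_i\mu_i=0$.

> **Example 2.2 (Coupled Patches).** Take $m$ patches of size $2\times2$, indexed by $(i,x,y)\in[m]\times\mathbb F_2^2$. Their independent rotations and reflections form a 2-closed group, whose elements $(u,v,z)$ act by
> $$(i,x,y)\mapsto(i,\ x+u_i,\ y+v_ix+z_i).$$
> For a code $C\le\mathbb F_2^m$, let $G_C$ be given by $u\in C$, $v\in C^\perp$ and $\sum_i z_i=0$. It is the stabilizer of the code of functions $\lambda y+\beta_ix+\mu_i$ with $\beta\in C^\perp$ and $\sum_i\mu_i=0$. Hence $G_C$ is a linearly defined 2-group.

Let $\mathrm{alt}(G)$ be the largest degree of an alternating composition factor of $G$, taken to be at least 5. The following is our main result.

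> **Theorem 2.2.** *If $G\le S_n$ is linearly defined, then*
> $$\mathrm{size}(G)\le n^{O((\mathrm{alt}(G)+\log n)\log^2n)}.$$
> *If $G$ is also solvable, then $\mathrm{size}(G)\le n^{O(\log^2 n)}$.*

Alternating factors are a real obstruction, whatever hidden symmetries are used.

> **Theorem 2.3.** *For all sufficiently large $a$ and all primes $p>a$, $\mathrm{size}(B_{a,p})\ge2^{a/6-1}$.*

**Corollary 2.4.** *Let $S(n,a)$ be the largest size of a linearly defined $G\le S_n$ with $\mathrm{alt}(G)\le a$. For sufficiently large $a\le\sqrt{n/2}$,*

$$a/6-1\le\log S(n,a)\le O(a\log^4n).$$

*In particular, $S(n,a)$ is quasi-polynomial in $n$ iff $a$ is polylogarithmic in $n$.*

For solvable groups we can drop the linearity assumption, at a higher cost.

> **Theorem 2.5.** *Every solvable $G\le S_n$ has $\mathrm{size}(G)\le\exp(O(\sqrt n\log^6n))$. If its orbits have at most $s$ points, then $\mathrm{size}(G)\le\exp(O(s\log^6n))$.*

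Both upper bounds require hidden symmetries.

**Proposition 2.6.** *For even $m$ and $n=4m$, there is a code $C$ such that every structure realizing $G_C$ without hidden symmetries has at least $2^{n/24-O(\sqrt n)}$ nodes.*

## 3. Structure Design

Fix $r\le n^2$ generators of $G$, and let $F$ be the free group on them. Our structures are dense designs for $F$: we choose a finite $F$-set and give each orbit on pairs its own color. Their automorphisms are exactly the permutations that agree, on each pair of nodes, with some element of $F$. Words that are trivial in $G$ supply the hidden symmetries.

### 3.1. Iterated Commutants

Fix $k=\mathbb F_p$ and a finite $G$-set $X$. Let $\rho$ be the representation on row vectors $V=k^X$, and let $E=\mathrm{End}(V)$. For a subspace $U\le E$, define

$$\mathrm{Dom}(U)=\Big\{\alpha\in U:\ \alpha\otimes1-1\otimes\alpha\in\mathrm{span}\{u\rho(x)\otimes v-u\otimes\rho(x)v\}\Big\},\tag{1}$$

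where $u,v$ range over $U$ and $x$ over the generators. This is a form of the *dominion* of Isbell (1966). Put $U_0=E$ and $U_{t+1}=\mathrm{Dom}(U_t)$.

We say that $X$ has *depth* $d$ if every point stabilizer $H_0$ has a chain $H_0\trianglelefteq H_1\trianglelefteq\dots\trianglelefteq H_d=G$. For these chains, let $L_i$ bound the Loewy length of every module induced to $H_i$ from a semisimple $kH_{i-1}$-module.

> **Proposition 3.1.** *Let $X$ have depth $d$, and let $X\to Y$ be an equivariant surjection. Put $L=\min(|Y|,L_1\cdots L_d)$ and $t=d+2+\lceil\log L\rceil$. Every $\alpha\in U_t$ preserves the kernel of $k^X\to k^Y$ and acts on $k^Y$ as a linear combination of elements of $G$.*

### 3.2. Hidden Design

Each round of (1) can be enforced by hidden nodes. They count, modulo $p$, how often a word traverses certain edges of an earlier $F$-set. These counts are Fox derivatives (Fox, 1953), used in the two-sided form that appears in Lewin (1974).

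The size stays small because membership in $U\otimes U$ can be checked one factor at a time. We never take the product of two copies of the previous design.

> **Proposition 3.2.** *Suppose that the point stabilizers of $X$ are subnormal. For every $t\ge1$, there is an $F$-set $\Lambda\supseteq X$ with $(2pr|X|)^{O(t^2)}$ points such that every automorphism of its dense design acts on $k^X$ as an element of $U_t$.*

We apply both propositions with $Y=[n]^D$ and a suitable $X$ above it. The resulting structure induces a group between $G$ and $G^{[D]}$. Alternating factors enter only through the size of $X$.

### 3.3. Solvable Groups

It remains to bound the degree of the equations defining a solvable group.

> **Proposition 3.3.** *If $K\le S_n$ is solvable and its orbits have at most $s\ge2$ points, then $K=K^{[D]}$ for $D=\lceil8s\log s\rceil$.*

Every solvable group has a subgroup of index $\exp(O(\sqrt n\log n))$ whose orbits have at most $\lceil\sqrt n\rceil$ points. Observation 1.1 then gives Theorem 2.5.

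## 4. Conclusion

Hidden symmetries reduce the cost of exact encoding from exponential to quasi-polynomial for linearly defined groups without large alternating factors. For linearly defined groups, Corollary 2.4 determines the worst case up to logarithmic factors in the exponent. These are asymptotic results, and the designs are too large for direct use.

For arbitrary solvable groups we obtain only a subexponential bound. We have not proved a quasi-polynomial upper bound or a superpolynomial lower bound for that class.

## A. Proofs

Facts (B1)–(B6) are stated in Appendix B. Brackets around a condition denote its indicator.

### Proof of Observation 1.1

Let $\Omega$ realize $K$. Take the nodes $[n]$ and a disjoint copy $\Omega_g$ for each representative $g$ of the cosets $Kg$. With a new color, join the copy of $i\in[n]$ in $\Omega_g$ to $ig$. Use one more color for the loops on $[n]$, and one for all remaining pairs.

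An automorphism maps $\Omega_g$ to some $\Omega_{g'}$ through an automorphism of $\Omega$, which induces some $\kappa\in K$. It therefore acts on $[n]$ as $g^{-1}\kappa g'\in G$. Conversely, $h\in G$ extends to an automorphism by writing $gh=\kappa g'$ for each $g$. ∎

### Proof of Observation 2.1

The group $G^{[1]}$ is linearly defined. Conversely, consider an equation satisfied by $G$. We may assume that it is homogeneous, since rows sum to 1. If its field has characteristic $p\le n$, it holds on $G^{[1]}$.

For any other field, Maschke's theorem and (B4) show that the span of $G$ consists of the matrices commuting with the indicators of all orbits on pairs. A member of $G^{[1]}$ commutes with these 0/1 matrices modulo 2, and therefore exactly. So it again satisfies the equation. ∎

### Proof of Proposition 3.1

Let $\mathcal B\le E$ be an algebra containing $U_t$ and $\rho(G)$. Let $\theta$ be a bilinear map on $\mathcal B$ with $\theta(u\rho(x),v)=\theta(u,\rho(x)v)$. Since $\mathcal B\otimes\mathcal B$ is a subspace of $E\otimes E$, definition (1) gives

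$$\theta(\alpha,1)=\theta(1,\alpha)\qquad(\alpha\in U_{t+1}).\tag{2}$$

Call a $G$-submodule of $V$ *$t$-stable* if $U_t$ preserves it. A quotient of two $t$-stable submodules is a *$t$-stable section*. If $\varphi$ is a $G$-homomorphism between $t$-stable sections, take $\theta(u,v)=u\varphi v$ in (2). It follows that $U_{t+1}$ commutes with $\varphi$, and so preserves its kernel and image.

In particular, the summand of $V$ belonging to each orbit is 1-stable. So is the kernel of $V\to k^Y$, because pullback embeds $k^Y$ in $V$.

**I) A stable filtration.** Fix an orbit and its chain $H_0\trianglelefteq\dots\trianglelefteq H_d$. We claim that $k[H_0\backslash H_i]$ has a filtration with at most $L_1\cdots L_i$ semisimple layers, whose terms become $(i+1)$-stable when induced to $G$. This holds for $i=0$.

Let $S$ be a layer at stage $i$, and put $T=\mathrm{Ind}_{H_i}^{H_{i+1}}S$. Every submodule $Z\le T$ is a sum of images of endomorphisms of $T$. To see this, note that $T$ restricts to $H_i$ as a sum of conjugates of $S$. Thus $Z$ is a sum of simple $H_i$-modules, each having a translate $Z_0\le Z$ isomorphic to a summand of $S$. A surjection $S\to Z_0$ extends to a homomorphism $T\to Z$ whose image contains every translate of $Z_0$.

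The section $\mathrm{Ind}^G T=\mathrm{Ind}^G S$ is $(i+1)$-stable. Inducing these endomorphisms shows that $U_{i+2}$ preserves $\mathrm{Ind}^G Z$. Refining each $T$ by its Loewy series proves the claim.

Add the final filtrations of the orbits term by term, take their images in $M=k^Y$, and delete repetitions. We obtain a filtration of $M$, preserved by $U_{d+1}$, with at most $L$ semisimple layers.

**II) Quadratic convergence.** Let $\mathcal A$ be the span of $G$ in $\mathrm{End}(M)$. Let $\mathcal N$ consist of the maps sending each term of the filtration into the next smaller one. Then $\mathcal{ANA}\subseteq\mathcal N$ and $\mathcal N^L=0$.

Members of $U_{d+2}$ commute with all $G$-homomorphisms between the layers. By (B4), each acts on the direct sum of the layers as an element of $\mathcal A$. Hence $U_{d+2}$ acts on $M$ within $\mathcal A+\mathcal N$.

Suppose that $U_t$ acts within the algebra $\mathcal A+\mathcal N^s$. On this algebra, define

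$$\theta(b+\nu,\ b'+\nu')=\nu b'\pmod{\mathcal A+\mathcal N^{2s}},\qquad b,b'\in\mathcal A,\quad\nu,\nu'\in\mathcal N^s.$$

Changing the first decomposition changes $\nu b'$ by a member of $\mathcal A$. Changing the second changes it by a member of $\mathcal N^{2s}$. So $\theta$ is well defined, and it satisfies the hypothesis of (2).

If $\alpha\in U_{t+1}$ acts as $b+\nu$, then $\theta(\alpha,1)=\nu$ and $\theta(1,\alpha)=0$. Thus $U_{t+1}$ acts within $\mathcal A+\mathcal N^{2s}$. After $\lceil\log L\rceil$ such rounds, only $\mathcal A$ remains. ∎

### Proof of Proposition 3.2

Call a subgroup of $F$ *admissible* if it is subnormal and of finite index. Write $F_c$ for the stabilizer of a point $c$. A function $f:F\to k$ is *$H$-local* if $f(hw)=f(w)$ for all $h\in H$. It is *local* if this holds for some admissible $H$. By (B3), there is then a largest such admissible subgroup, $H_f$. For example, the matrix entry $\rho_{ij}(w)=[iw=j]$ is $F_i$-local.

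Let $\mathcal S$ be the vector space with one basis symbol $\langle f\rangle$ for each local function. A *local identity of index at most $m$* is an element $\sum_\nu c_\nu\langle f_\nu\rangle$ such that $\sum_\nu c_\nu f_\nu=0$ and all $f_\nu$ are $H$-local for a single admissible $H$ of index at most $m$. A *system* $\mathcal R$ is a finite set of local identities. Its *length* is their total number of terms. Define the subspace

$$U(\mathcal R)=\{(\beta\langle\rho_{ij}\rangle)_{i,j\in X}:\ \beta\in\mathcal S^*,\ \beta(\mathcal R)=0\}\le E.$$

**I) From systems to structures.** Let $\Lambda$ consist of $X$ and, for each identity in $\mathcal R$, the coset space $H\backslash F$ of its subgroup. Let $\pi$ be an automorphism of the dense design.

If $f$ is $F_c$-local for some $c\in\Lambda$, put $\beta\langle f\rangle=f(w)$, where $cw=c\pi$. This does not depend on $w$. It does not depend on $c$ either, because one word agrees with $\pi$ on any two nodes. Set $\beta$ to zero on the other symbols.

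All terms of an identity in $\mathcal R$ can be evaluated at the same word, so $\beta(\mathcal R)=0$. Also $\beta\langle\rho_{ij}\rangle=[i\pi=j]$. Thus $\pi$ acts on $k^X$ as a member of $U(\mathcal R)$.

It now suffices to prove the following, with $B=(2pr|X|)^{O(1)}$.

> **Claim.** If $\mathcal R$ has index at most $m$ and length $\ell$, there is a system $\mathcal R'\supseteq\mathcal R$ of index at most $Bm$ and length at most $Bm(\ell+1)$ such that $U(\mathcal R')\subseteq\mathrm{Dom}(U(\mathcal R))$.

Indeed, Dom is monotone. Starting from the empty system, $t$ rounds give index at most $B^t$ and length $B^{O(t^2)}$.

**II) Integrals.** For a generator $x$ and a function $\varphi:F\to k$, let $J=\int_x\varphi$ be defined by

$$J(1)=0,\qquad J(wy)=J(w)+[y=x]\,\varphi(w)\quad\text{for all generators }y.$$

It exists and is unique because the Cayley graph of $F$ is a tree.

Call a function $J$ *$H$-affine* if $J(hw)-J(w)$ is independent of $w$ for each $h\in H$. This difference is then a homomorphism $H\to k$. The $H$-affine functions form a vector space containing the $H$-local functions and their integrals. Any two of them are local for a common normal subgroup of $H$ of index at most $p^2$. This gives the following rule.

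> **(∗)** Let $H$ be admissible, let $\psi$ be $H$-local, and let $J_1,\dots,J_e$ be $H$-affine with $\sum_\nu c_\nu J_\nu=0$. Then $\sum_\nu c_\nu\langle\psi J_\nu\rangle$ is a sum of $e$ three-term local identities of index at most $p^2[F:H]$.

These identities are $\langle\psi S_{\nu-1}\rangle+c_\nu\langle\psi J_\nu\rangle-\langle\psi S_\nu\rangle$, where $S_\nu$ denotes the partial sum.

For local $f,g$, an admissible $H\le H_g$, and a coset $c\in H\backslash F$, define the local function

$$I_x(f,g,c)(w)=g(cw)\cdot\Big(\int_x\big(u\mapsto f(u)[cux=H]\big)\Big)(w).$$

Define a bilinear operation on $\mathcal S$ by

$$\langle f\rangle*_x\langle g\rangle=\sum_{c\in H_g\backslash F}\langle I_x(f,g,c)\rangle.$$

We form $\mathcal R'$ by adding $\langle0\rangle$ and all the identities used in III–V. We write $\equiv$ for equality modulo their span.

**III) The left factor.** Let $z=\sum_\nu c_\nu\langle f_\nu\rangle\in\mathcal R$ have subgroup $H$, and let $g=\rho_{ij}$. For each $c\in H_g\backslash F$, apply (∗) with the subgroup $H\cap F_c$ and $\psi(w)=g(cw)$. Summing over $c$ gives

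$$z*_x\langle\rho_{ij}\rangle\equiv0.\tag{3}$$

**IV) The right factor.** Let $f=\rho_{ij}$, let $H'\trianglelefteq H''\le H_g$ be admissible, and let $c''\in H''\backslash F$. Summing over the cosets $c'$ of $H'$ inside $c''$, we have

$$[c''v=H'']=\sum_{c'\subseteq c''}[c'v=H']\qquad(v\in F).\tag{4}$$

By normality, all these $c'$ have the same stabilizer. Also $g(c'w)=g(c''w)$. So (∗), with the subgroup $F_i\cap F_{c'}$, gives

$$\langle I_x(f,g,c'')\rangle\equiv\sum_{c'\subseteq c''}\langle I_x(f,g,c')\rangle.$$

Now let $z=\sum_\nu c_\nu\langle g_\nu\rangle\in\mathcal R$ have subgroup $H$. Apply this refinement along a subnormal chain from $H_{g_\nu}$ down to $H$. The indices at least double at each step, so this uses $O(m)$ terms for each $\nu$. We get

$$\langle f\rangle*_xz\equiv\sum_{c\in H\backslash F}\ \sum_\nu c_\nu\langle I_x(f,g_\nu,c)\rangle.$$

For fixed $c$, all terms of the inner sum contain the same integral. It is therefore a local identity of index at most $pm|X|$. Hence

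$$\langle\rho_{ij}\rangle*_xz\equiv0.\tag{5}$$

**V) Telescoping.** We show that for $i,j,i',j'\in X$,

$$\sum_x\Big(\langle\rho_{i,jx^{-1}}\rangle*_x\langle\rho_{i'j'}\rangle-\langle\rho_{ij}\rangle*_x\langle\rho_{i'x,j'}\rangle\Big)\equiv[i'=j']\langle\rho_{ij}\rangle-[i=j]\langle\rho_{i'j'}\rangle.\tag{6}$$

If $i'$ and $j'$ lie in different orbits, both sides are multiples of $\langle0\rangle$. Otherwise, the subgroups $H_g$ of the two right factors are $F_{i'}$ and $F_{i'x}$. In both cases, identify their cosets with the points $c$ of the orbit of $i'$. Put

$$\psi_c(w)=[cw=j'],\qquad\chi_c(w)=[iw=j][cw=i'].$$

The two terms indexed by $x$ and $c$ are $\psi_c$ times the integrals of $\chi_c(ux)$ and $\chi_c(u)$. The differences of these integrals sum over $x$ to $\chi_c-\chi_c(1)$. By (∗) with $F_i\cap F_c$, the left side of (6) is congruent to

$$\sum_c\langle\psi_c\chi_c\rangle-\sum_c\chi_c(1)\langle\psi_c\rangle.$$

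The second sum is $[i=j]\langle\rho_{i'j'}\rangle$. If $i'\ne j'$, the first is a multiple of $\langle0\rangle$. If $i'=j'$, it is $\sum_c\langle\rho_{ij}\rho_{ci'}\rangle$. This is congruent to $\langle\rho_{ij}\rangle$: multiply (4) by $\rho_{ij}$ and apply it along a subnormal chain from $F$ down to $F_{i'}$. This proves (6).

All added identities have index at most $p^2m|X|^2$. Their total length is $O(\ell mr|X|^3+r|X|^5)$, as required.

**VI) The conclusion.** Let $\beta(\mathcal R')=0$, and put $\alpha=(\beta\langle\rho_{ij}\rangle)$ and $U=U(\mathcal R)$. Then $\alpha\in U$. Let $T_x\in E\otimes E$ have entries $\beta(\langle\rho_{ij}\rangle*_x\langle\rho_{i'j'}\rangle)$.

By (3), the functional $z\mapsto\beta(z*_x\langle\rho_{i'j'}\rangle)$ vanishes on $\mathcal R$, so $T_x\in U\otimes E$. By (5), $T_x\in E\otimes U$. Therefore $T_x\in U\otimes U$. Writing $T_x=\sum_\nu u_{x\nu}\otimes v_{x\nu}$ with both factors in $U$, equation (6) becomes

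$$\alpha\otimes1-1\otimes\alpha=\sum_{x,\nu}\big(u_{x\nu}\rho(x)\otimes v_{x\nu}-u_{x\nu}\otimes\rho(x)v_{x\nu}\big).$$

Thus $\alpha\in\mathrm{Dom}(U)$. ∎

### Proof of Theorem 2.2

We first construct a set above $[n]$ with subnormal stabilizers. Fix a point $i$ and put $K_0=G$. While $K_j$ moves $i$, choose a block system in the $K_j$-orbit of $i$ on which $K_j$ acts primitively, with $m_j\ge2$ blocks. Let $K_{j+1}$ be the kernel of this action.

The orbit shrinks by a factor of at least $m_j$, so $\prod_jm_j\le n$. After at most $\log n$ steps, we reach a subnormal subgroup fixing $i$. The composition factors of $K_j/K_{j+1}$ are among those of $G$. By (B2), the final index is $n^{O(\mathrm{alt}(G)+\log n)}$. By (B1), it is at most $n^4$ if $G$ is solvable.

Let $X_1$ be the disjoint union of the resulting coset spaces, one for each orbit. It has depth at most $\log n$ and maps onto $[n]$.

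For each prime $p\le n$, apply Propositions 3.1 and 3.2 with $X=X_1$, $Y=[n]$ and $t=O(\log n)$. Take the dense design on the disjoint union of $[n]$ and all the resulting sets $\Lambda$. It has $(n|X_1|)^{O(\log^2n)}$ nodes.

Every element of $G$ extends to an automorphism, since $F$ acts by automorphisms. Conversely, an automorphism preserves every $F$-orbit and commutes with every equivariant map between sets of nodes, because it agrees with a word on each pair. By the two propositions, its restriction to $[n]$ lies in $G^{[1]}=G$. ∎

### Proof of Theorem 2.3

Write $B_{a,p}=V\rtimes S_a$, where $V\le\mathbb F_p^a$ is the space of vectors with sum zero. Put $t=\lfloor a/4\rfloor$. Suppose that a structure with $N$ nodes realizes this group, with $N^3<\binom at$. We construct an automorphism that shifts every row by one.

**I) A coprime action.** Let $P_0$ be a Sylow $p$-subgroup of the preimage of $V$ in the automorphism group. It maps onto $V$, and it is Sylow in the whole group because $p>a$. By the Frattini argument and the Schur–Zassenhaus theorem, it is normalized by a $p'$-group $R$ that maps onto $S_a$.

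Let $P\le P_0$ be a minimal $R$-invariant subgroup mapping onto $V$. Maschke's theorem and minimality show that the Frattini quotient of $P$ is $V$. By (B5), the kernel of $R\to S_a$ centralizes $P$. Thus $S_a$ acts on $P$, compatibly with its action on $V$.

**II) Each node depends on few rows.** Let $O$ be the $P$-orbit of a node $\xi$. Its stabilizer $R_O$ has index at most $N$ in $R$, and it fixes a point $\xi_0\in O$ by (B5). Taking successive normalizers gives an $R_O$-invariant chain

$$P_{\xi_0}=Q_0\trianglelefteq Q_1\trianglelefteq\dots\trianglelefteq P.$$

The group $\prod_iQ_{i+1}/Q_i$ has order $|O|\le N$. Let $R'$ be the kernel of the action of $R_O$ on it. By (B5), $[R:R']\le N^3$.

Lifting fixed points along the chain shows that $C_P(R')$ is transitive on $O$. Since $R'$ fixes $\xi_0$, it fixes $O$ pointwise. By (B6), its image in $S_a$ contains $\mathrm{Alt}([a]\setminus S_\xi)$ for some set $S_\xi$ of size less than $t$. Consequently,

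$$\xi y^\sigma=\xi y\qquad\big(y\in P,\ \sigma\in\mathrm{Alt}([a]\setminus S_\xi)\big).\tag{7}$$

If $\xi\in[n]$, add its row to $S_\xi$. In all cases $|S_\xi|\le t$.

**III) An extra automorphism.** Fix $T_0\subset[a]$ of size $2t$. Consider the vector in $V$ equal to $1$ on $T_0$ and to $-2t/(a-2t)$ elsewhere. By (B5), it lifts to an element $y\in P$ fixed by the stabilizer of $T_0$. Hence $y_{T_0\sigma}=y^\sigma$ defines an element $y_T$ for every set $T$ of size $2t$.

Put $\xi\pi=\xi y_T$ for any $T\supseteq S_\xi$ of size $2t$. The group $\mathrm{Alt}([a]\setminus S_\xi)$ is transitive on these sets, so (7) makes $\pi$ well defined. Any two nodes admit a common $T$. Thus $\pi$ agrees with an automorphism on every pair, and is itself an automorphism.

It shifts every row by one. The shifts sum to $a\ne0$ modulo $p$, a contradiction. Hence $N\ge\binom at^{1/3}\ge4^{t/3}\ge2^{a/6-1}$. ∎

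### Proof of Corollary 2.4

The upper bound is Theorem 2.2. For the lower bound, choose a prime $a<p\le2a$ and add $n-ap$ fixed points to $B_{a,p}$. ∎

### Proof of Proposition 3.3

Since $D\ge s$, the groups $K$ and $K^{[D]}$ have the same orbits and induce the same group on each. Hence $K^{[D]}$ is solvable. Suppose that $K$ is a maximal proper subgroup of some $H\le K^{[D]}$.

By (B1), $\mathbb A=H/K$ is an affine space over some $\mathbb F_p$, with $p\le n$, on which $H$ acts on the left. Its translation group $A$ is a normal $p$-subgroup of the image of $H$. Let $o\in\mathbb A$ be the point with stabilizer $K$.

We construct a map $\Phi:H\to\mathbb A$ with $\Phi(hg)=h\Phi(g)$, whose coordinates have degree at most $D$ in the entries of $\mathbf P_g$. Choose $g_0$ with $\Phi(g_0)=o$. Then $\Phi(gg_0)-o=go-o$ has degree at most $D$ and vanishes exactly on $K$. This contradicts $H\le K^{[D]}$.

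**I) Reduction to a Sylow subgroup.** Using maximal chains of block systems, embed $H$ in a product $W$ of iterated wreath products, one for each orbit. An element $g\in W$ has a label $g_v\in R_v$ at each internal node of the block trees. Here $R_v$ is primitive and solvable of degree $m_v$, and $(gh)_v=g_vh_{vg}$.

Choose Sylow $p$-subgroups $P_v\le R_v$ and maps $\tau_v:R_v\to P_v$ commuting with left multiplication by $P_v$. Make the same choices throughout each level of a tree. The elements with labels in the $P_v$ form a Sylow subgroup $P_W$ of $W$. After conjugating $H$ and $K$, we may assume that it contains a Sylow $p$-subgroup $P$ of $H$.

Applying $\tau_v$ to each label gives a map $\tau:W\to P_W$ with $\tau(hg)=h\tau(g)$ for $h\in P_W$. The image of a point under $\tau(g)$ depends only on the labels of $g$ at its ancestors. Each label is determined by the images of at most $\log|R_v|\le4\log m_v$ points. So the entries of $\mathbf P_{\tau(g)}$ have degree at most $4\log s$.

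It suffices to find a $P$-equivariant map $\Phi_0:P_W\to\mathbb A$ of degree less than $2s$. We can then take the affine average

$$\Phi(g)=\frac1{[H:P]}\sum_{h\in H/P}h\,\Phi_0(\tau(h^{-1}g)).$$

**II) Sifting.** We use a weight filtration in the manner of Jennings (1941). Triangularize $P_W$ on each orbit of $W$. This gives a decomposition $\mathbb F_p^n=V_1\oplus\dots\oplus V_s$ with

$$P_W\subseteq1+N_1+\dots+N_{s-1},$$

where $N_i$ consists of the maps sending each $V_j$ into $V_{j+i}$. The *weight* $\mathrm{wt}(b)$ of $b\ne1$ is the least $i$ for which $b-1$ has a nonzero component in $N_i$. That component is its *leading term*.

The leading terms of weight $i$ in $P$, together with zero, form a subspace. Choose $b_1,\dots,b_l\in P$, in order of nondecreasing weight, whose leading terms form bases of these subspaces. Choose dual linear functionals $\lambda_j$, each reading only the component of weight $\mathrm{wt}(b_j)$. Starting from $g^{(0)}=g$, put

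$$e_j=\lambda_j(g^{(j-1)})\in\{0,\dots,p-1\},\qquad g^{(j)}=b_j^{-e_j}g^{(j-1)}.$$

All $\lambda_j$ vanish on $g^{(l)}$. It is the only member of $Pg$ with this property, since left multiplication by $b\ne1$ adds the leading term of $b$ to the component of that weight. Therefore

$$\Phi_0(g)=b_1^{e_1}\cdots b_l^{e_l}\,o$$

is $P$-equivariant.

As a function of $e\in\{0,\dots,p-1\}$, the coefficient $\binom{\pm e}{h}$ has degree at most $h$ over $\mathbb F_p$. Expand $b^{-e}=\sum_h\binom{-e}{h}(b-1)^h$. By induction on $j$, the weight-$i$ component of $g^{(j)}$ has degree at most $i$ in the entries of $g$. In particular, $e_j$ has degree at most $\mathrm{wt}(b_j)$.

**III) The degree.** Expanding again gives

$$\Phi_0(g)=\sum_{h_1,\dots,h_l}\ \prod_j\binom{e_j}{h_j}\ (b_1-1)^{h_1}\cdots(b_l-1)^{h_l}\,o.$$

The coefficient of a term has degree at most its total weight $\sum_jh_j\mathrm{wt}(b_j)$. We show that terms of total weight at least $2s$ vanish.

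The rightmost factor $b-1$ has weight less than $s$ and sends $o$ into $A$. Every element of $A$ lifts to $P$, and each remaining factor acts on it by taking a commutator. The weight of a nontrivial commutator is at least the sum of the two weights. The remaining weights sum to more than $s$, so the result is trivial. Thus $\Phi_0$ has degree less than $2s$. ∎

### Proof of Theorem 2.5

Suppose first that the orbits have at most $s$ points, where $2\le s\le n$. Let $D=\lceil8s\log s\rceil$. Take $X=X_1^D$ and $Y=[n]^D$, with $X_1$ as in the proof of Theorem 2.2. Then $\log|X|=O(s\log^2n)$.

Fix a prime $p\le n$. Each stabilizer in $X_1$ has a subnormal chain with at most $4\log n$ steps of prime index. Insert trivial steps so that odd steps have index $1$ or $p$, and even steps have index prime to $p$. For a point of $X$, intersect its $D$ chains term by term. This gives depth $O(\log n)$. At even steps the quotient is a $p'$-group. At odd steps it is an elementary abelian $p$-group $Q$ of rank at most $D$.

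At an even step, $L_i=1$ by (B4). At an odd step, each simple $H_{i-1}$-module is a summand of the restriction of a simple $H_i$-module $S'$. Its induced module is therefore a summand of $S'\otimes k[Q]$. Filtering $k[Q]$ by powers of its augmentation ideal gives $L_i\le D(p-1)+1$.

Thus Proposition 3.1 applies with $t=O(\log^2n)$. The construction in the proof of Theorem 2.2 now induces a group between $G$ and $G^{[D]}$, and these are equal by Proposition 3.3. It has $\exp(O(s\log^6n))$ nodes.

For general solvable $G$, put $s=\lceil\sqrt n\rceil$ and choose block trees as above. At most $2n/s$ nodes of these trees have more than $s$ leaves. Let $K$ consist of the elements with trivial labels at all such nodes. It is a subgroup whose orbits have at most $s$ points, and $[G:K]\le n^{8n/s}$ by (B1). Apply the first part and Observation 1.1. ∎

### Proof of Proposition 2.6

Assume that $m$ is large, and let $j=\lceil\sqrt{m+3}\rceil$. A random binary matrix falls short of full rank by $j$ or more with probability at most $4\cdot2^{-j^2}$. So there is an $(m/2)\times m$ matrix for which this happens on no set of columns. Let $C$ be its kernel.

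Write $C_S$ for the subcode supported in $S$. The pairing $\sum_{i\in S}u_iv_i$ on $C\times C^\perp$ has left kernel $C_S\oplus C_{[m]\setminus S}$. For $|S|\le m/2$, its rank is therefore at least $|S|-2j$.

Suppose that $G_C$ is the full automorphism group of a structure with $N<2^{m/6-j}$ nodes. Let $Z=\{(0,0,z):\sum_iz_i=0\}$. Its characters are $\chi_S(z)=\sum_{i\in S}z_i$, with $S$ determined up to complement.

Let $\xi$ be a node or a pair of nodes, and suppose that $\chi_S$ vanishes on the stabilizer $Z_\xi$, where $|S|\le m/2$. The image of $(G_C)_\xi$ in $C\oplus C^\perp$ is then isotropic for the commutator form $\sum_{i\in S}(u_iv_i'+u_i'v_i)$. Its codimension is at most $2\log N$, so $|S|-2j\le2\log N$. Hence $|S|<m/3$.

These small sets are closed under symmetric difference, because the complement of the difference of two of them has size greater than $m/3$. So there is a unique $z_\xi\in Z/Z_\xi$ with $\chi_S(z_\xi)=[1\in S]$ for all of them.

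Move every node $\xi$ by $z_\xi$. On a pair $(\xi,\eta)$, this agrees with $z_{(\xi,\eta)}$, so it is an automorphism. On $[n]$ it acts as $(0,0,z)$ with $z=(1,0,\dots,0)$, which is not in $G_C$. ∎

## B. Background on Permutation Groups

A subgroup is *subnormal* if it is joined to the whole group by a chain in which each term is normal in the next. The *Loewy length* of a module is the least length of a filtration with semisimple layers. A *$p'$-group* has order prime to $p$.

**(B1)** A primitive solvable group of degree $m$ is a group of affine maps of a vector space over a prime field, containing the translations. Its order is at most $m^4$ (Pálfy, 1982; Wolf, 1982).

**(B2)** A primitive group $R$ of degree $m$ has order less than $m^{1+\log m}$, or is one of four Mathieu groups, or satisfies $A_b^{\,j}\le R\le S_b\wr S_j$ with $m=\binom bi^{j}$ (Maróti, 2002). Since $b^j\le m$ in the last case, $|R|\le m^{O(\mathrm{alt}(R)+\log m)}$ in all cases.

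**(B3)** Intersections and joins of subnormal subgroups of a finite group are subnormal (Wielandt; see Isaacs, 2008, Chapter 2). Passing to a finite quotient gives the same for two subnormal subgroups of finite index in any group.

**(B4)** On a finite-dimensional semisimple module, a linear map commuting with all module endomorphisms is the action of an element of the algebra (the density theorem). A simple module restricts to a semisimple module of any normal subgroup (Clifford). In characteristic $p$, a module is semisimple if its restriction to a subgroup of index prime to $p$ is semisimple (Maschke).

**(B5)** Let a $p'$-group $R$ act on a $p$-group $P$ by automorphisms. The first three facts below are in Isaacs (2008, Chapter 3), and the last is due to Pálfy & Pyber (1998).

- Fixed points in a quotient by an invariant normal subgroup lift to fixed points in $P$.
- An element acting trivially on the Frattini quotient acts trivially on $P$.
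- If $P\rtimes R$ acts on a set on which $P$ is transitive, then $R$ fixes a point.
- The image of $R$ in $\mathrm{Aut}(P)$ has order at most $|P|^2$.

**(B6)** For sufficiently large $a$ and $t\le a/4$, a subgroup of $S_a$ of index less than $\binom at$ contains $\mathrm{Alt}([a]\setminus S)$ for some set $S$ with $|S|<t$ (Dixon & Mortimer, 1996, Theorem 5.2B).

Fact (B2) and the last part of (B5) depend on the classification of finite simple groups. Our results for solvable groups use neither.
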